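\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\OW}{\mathcal{O}_{\mathcal{W}}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{Deterministic Navigation among Arbitrary Convex Obstacles under Worst-Case Relative Errors: Possible in the Plane, Impossible in Higher Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine in which dimensions a robot with a finite sensing radius can navigate among arbitrary convex obstacles with an error tolerance that does not depend on the obstacles. The velocity may be wrong by a fraction $\delta$ of the command, the position reading by a fraction $\delta$ of the distance to the target, and the orientation of the range scan by $\delta$ radians. In the plane, we give a hybrid feedback that is safe and globally convergent for $\delta\le 0.1$ among any finite family of convex obstacles that are more than two sensing radii apart and out of sensing range of the target by a known margin. In every dimension $n\ge3$, we prove that no positive tolerance exists. For each $\delta>0$ there are finitely many convex obstacles, as far apart as desired, among which worst-case errors make every well-posed deterministic controller either collide or remain forever in a ball that does not contain the target. This holds even if the controller has the map, its exact initial position and unlimited memory. The proof uses sparse flat obstacles at many scales to amplify the errors until they can cancel any commanded motion.
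\end{abstract}

\section{Introduction}
Steering a robot to a target among disjoint convex obstacles is a basic problem of feedback navigation. Artificial potential fields \cite{khatib} can stall at local minima. Navigation functions \cite{kr} remove these minima in sphere worlds, and the methods of \cite{paternain,arslan} treat convex obstacles that are sufficiently curved. Being continuous and time-invariant, all of these feedbacks miss some initial conditions.

Hybrid feedback was introduced in this setting to obtain convergence that is both global and robust to measurement noise \cite{sanfelice}. It was developed for ellipsoids in \cite{berkane}. Sawant, Berkane, Polushin and Tayebi \cite{source} treated planar convex obstacles of arbitrary shape and arrangement. They identified closed trajectories around the target as the main danger, and excluded them by always turning towards a fixed half-line. Sawant, Polushin and Tayebi later solved the planar non-convex case \cite{nonconvex} and the convex case in all dimensions \cite{ndim}. The latter solution holds the robot in a plane through the target while it avoids an obstacle. With exact measurements, the convex problem is therefore solved in every dimension.

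The convergence theorems of \cite{source,ndim} assume exact measurements, and in \cite{source} the effect of noise is examined by simulation. General hybrid theory \cite[Ch.~7]{goebel} gives a well-posed closed loop a positive robustness margin, but this margin depends on the closed loop, and hence on the obstacles. For a robot sent into an \textit{unknown} environment, one wants a sensor accuracy that can be specified beforehand. We ask whether any fixed relative accuracy suffices for all convex environments.

In the plane there are reasons to expect so. The Pledge algorithm \cite{pledge} escapes from mazes by counting turns, and Kamphans and Langetepe \cite{kl} showed that it tolerates large compass errors. Lumelsky and Tiwari \cite{lt} reach a target using only its azimuth, and de Berg \textit{et al.} \cite{deberg} study planar motion with uncertain direction. In three dimensions, it is known that planning under uncertainty is computationally hard \cite{canny}, that finite automata cannot search all mazes \cite{bs}, and that online navigation can require very long paths \cite{bks}. These results limit the computation, the memory or the efficiency of the robot. We know of no earlier result in which well-separated convex obstacles make the task itself impossible.

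The contributions of this paper are the following.
\begin{enumerate}
\item \textit{A uniform tolerance in the plane:} A four-mode feedback that stores one angle tolerates $10\%$ errors in velocity and position, and $0.1$ rad in scan orientation, in every convex environment satisfying Assumption \ref{as} (Theorem \ref{thm:plane}). It needs only a lower bound on the clearance of the target. It combines the half-line rule of \cite{source} with angle counting as in \cite{pledge,kl,lt}.
\item \textit{No tolerance in higher dimensions:} For $n\ge3$ and arbitrarily small worst-case errors of the same kind, a single finite convex environment defeats every well-posed deterministic controller (Theorem \ref{thm:cage} and Corollary \ref{cor}). This is our main result. In particular, no deterministic redesign of \cite{ndim} has a relative error margin that is independent of the environment.
\item \textit{Maps, memory and wide gaps do not help:} The environment is fixed before the controller, which may know it completely. The gaps can exceed the size of the robot and its sensing radius by any prescribed factor.
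\end{enumerate}

Sections \ref{sec:not} and \ref{sec:prob} fix the notation and the model. Section \ref{sec:plane} treats the plane, Section \ref{sec:cage} treats higher dimensions, and Section \ref{sec:con} concludes. The proofs are collected in the Appendix.

\section{Notations and Preliminaries}\label{sec:not}
We follow the notation of \cite{source}. The closed ball with center $\vv p$ and radius $r$ is $\mathcal B_r(\vv p)$, and $\mathcal D_r(\mathcal A)=\mathcal A\oplus\mathcal B_r(\vv0)$. The Euclidean distance between points or sets is $d(\cdot,\cdot)$, and $\Pi(\vv x,\mathcal A)$ is the point of $\mathcal A$ nearest to $\vv x$. A \textit{disc} is a closed $(n-1)$-dimensional ball in a hyperplane of $\mathbb R^n$.

For a rotation $Q$, let $\angle Q$ be the largest angle between a vector and its image. Then $\norm{Q-I}\le\angle Q$ and $\angle(QQ')\le\angle Q+\angle Q'$.

In the plane, $\alpha_s(\vv p,\vv q)\in(-\pi,\pi]$ is the counter-clockwise angle from $\vv p$ to $\vv q$. The maps $\nu_1$ and $\nu_{-1}$ are the clockwise and counter-clockwise quarter turns. We use Hopf's theorem \cite{hopf}: the tangent of a simple closed piecewise smooth planar curve without cusps turns by $\pm2\pi$ in total, exterior angles included.

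\section{Problem Formulation}\label{sec:prob}
The robot is a ball in $\mathbb R^n$ with center $\vv x$, radius $r>0$ and sensing radius $R>r$. The target is the origin. There are finitely many compact convex obstacles $\mathcal O_i$, with union $\OW$. A \textit{collision} occurs if $d(\vv x,\OW)<r$.

\begin{assumption}\label{as}
One has $d(\mathcal O_i,\mathcal O_j)>2R$ for $i\ne j$, and $d(\vv0,\OW)>R$.
\end{assumption}

A robot may ignore part of its sensing range. Any environment with gaps larger than $2r$ and $d(\vv0,\OW)>r$, as in \cite{source}, therefore satisfies Assumption \ref{as} for a suitable $R$.

A \textit{command} is a locally integrable signal $\vv u$ on a time interval starting at $0$. The robot receives a position reading $\hat{\vv x}$ and a scan $\hat{\mathcal S}$. A motion is \textit{$\delta$-admissible} if
\begin{gather}
\norm{\dot{\vv x}-\vv u}\le\delta\norm{\vv u}\quad\text{almost everywhere},\label{eq:vel}\\
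\hat{\mathcal S}=Q\tp\big[(\OW-\vv x)\cap\mathcal B_R(\vv0)\big],\qquad\angle Q\le\delta,\label{eq:scan}\\
\norm{\hat{\vv x}-\vv x}\le\delta\norm{\vv x}.\label{eq:pos}
\end{gather}
Here $\vv x$ is locally absolutely continuous, $\hat{\vv x}$ is continuous, and the misalignment $Q(t)$ is piecewise continuous and right-continuous. Condition \eqref{eq:pos} describes a robot that locates itself from the range and bearing of the target. The distances in the scan are exact.

A \textit{controller} is a deterministic nonanticipative rule that produces $\vv u$ from the readings. It may use their entire history. The problem is to find a controller and a number $\delta>0$, the latter independent of the obstacles, such that every $\delta$-admissible closed-loop motion from a collision-free position avoids collisions and converges to the origin.

\section{Hybrid Control in the Plane}\label{sec:plane}
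\subsection{Hybrid control input}
Let $n=2$, and choose $\gamma>0$ and $\epsilon_s>0$ with
\begin{equation}
50\epsilon_s\le\min\{R-r,\ d(\vv0,\OW)-R\}.\label{eq:eps}
\end{equation}
The convex sets $\mathcal K_i=\mathcal D_R(\mathcal O_i)$ are disjoint, and the scan is non-empty exactly on their union. There we put
\[
\varrho=d(\vv x,\OW),\quad \vv n=\frac{\vv x-\Pi(\vv x,\OW)}{\varrho},\quad\psi=\alpha_s(-\vv x,\vv n).
\]
The nearest point of the scan provides $\varrho$ and $\hat{\vv n}=Q\tp\vv n$, and hence $\hat\psi=\alpha_s(-\hat{\vv x},\hat{\vv n})$. The controller also stores the polar angle $\hat\theta\in\mathbb R$ of $\hat{\vv x}$, followed continuously in time.

There is a \textit{move-to-target} mode $m=0$, two \textit{obstacle-avoidance} modes $m=\pm1$, and a \textit{departure} mode $m=2$. The input is
\begin{equation}
\vv u=\begin{cases}-\gamma\hat{\vv x},&m=0,\\
\gamma\big[\nu_m(\hat{\vv n})+\chi(\varrho)\hat{\vv n}\big],&m=\pm1,\\
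\gamma\hat{\vv n},&m=2,\end{cases}\label{eq:law}
\end{equation}
where $\chi(\varrho)=\min\{1,\,2(R-\varrho)/\epsilon_s-1\}$.

\subsection{Mode selection}\label{sec:modes}
The mode changes as soon as one of the following events occurs.
\begin{itemize}
\item In mode $0$, the scan turns from empty to non-empty. The new mode is $1$ if $\hat\theta\ge\hat\theta(0)$, and $-1$ otherwise.
\item In mode $m=\pm1$, one has $\varrho\ge R-\epsilon_s$ and $|\hat\psi-m\pi/4|\le0.201$. The new mode is $2$.
\item In mode $2$, one has $\varrho=R$. The new mode is $0$.
\end{itemize}
The initial mode is $0$ if the scan is empty, and $1$ otherwise. The first rule is the half-line rule of \cite{source}, applied to the unwrapped polar angle.

\subsection{Forward invariance and stability analysis}
A \textit{visit of sign $m$} is a stay in mode $m=\pm1$ together with the following stay in mode $2$. It leads from an \textit{entry point} to an \textit{exit point}. The next two lemmas concern $0.1$-admissible motions under Assumption \ref{as}.

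\begin{lemma}[Safety]\label{lem:visit}
A visit of sign $m$ stays in one set $\mathcal K_i$, and during it $\varrho$ is at least the smaller of $R-\epsilon_s$ and its entry value. The visit ends in finite time at a point of $\partial\mathcal K_i$ where $m\psi\in[0.3,1.25]$.
\end{lemma}

A \textit{leg} is the path of the robot from an exit point to the next entry point. A \textit{chord} is a segment from any entry point to any exit point of the same $\mathcal K_i$. A \textit{circuit} is a closed curve made alternately of legs and chords.

\begin{lemma}\label{lem:circuit}
i) No circuit has winding number zero about the origin. ii) If all exit points of a circuit come from visits of sign $m$, then its winding number does not have sign $m$.
\end{lemma}

\begin{theorem}\label{thm:plane}
Let $n=2$ and $\delta\le0.1$, and let Assumption \ref{as} and \eqref{eq:eps} hold. Consider the feedback \eqref{eq:law} with the mode selection of Section \ref{sec:modes}. Every $\delta$-admissible motion on $[0,\infty)$ with $d(\vv x(0),\OW)\ge r$ is collision-free, switches finitely many times, and converges to the origin. The origin is locally exponentially stable.
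\end{theorem}
\begin{proof}
See Appendices \ref{ap:visit}--\ref{ap:plane} for the two lemmas and the theorem.
\end{proof}

\section{Convex Traps in Higher Dimensions}\label{sec:cage}
We construct a scan signal that depends only on the past commands and that can always be explained by a motion confined to a ball. A command is called \textit{safe} for such a signal if the scan never contains $\vv0$, \textit{i.e.}, if the center of the robot is never shown to touch an obstacle.

\begin{theorem}\label{thm:cage}
Let $n\ge3$, $\delta>0$ and $G\ge2R$. There exist
\begin{itemize}
\item finitely many discs, pairwise more than $G$ apart and satisfying Assumption \ref{as},
\item a point $\vv x_0$ with $d(\vv x_0,\OW)>R$, and a radius $L<\norm{\vv x_0}$,
\item a map $\Sigma$ from commands to scan signals, with $\Sigma[\vv u](t)$ depending only on $\vv u|_{[0,t)}$,
\end{itemize}
with the following property. For every safe command $\vv u$, there is a $\delta$-admissible motion from $\vv x_0$ that has readings $\hat{\vv x}\equiv\vv x_0$ and $\hat{\mathcal S}=\Sigma[\vv u]$ and never leaves $\mathcal B_L(\vv x_0)$.
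\end{theorem}

The map $\Sigma$ shows either nothing or the exact scan of a single disc moving with relative velocity $-\vv u$. It changes discs only while the scan is empty. We call a controller \textit{well-posed} if its loop with these readings has a solution that lasts forever or until a collision is shown. This is only a requirement that solutions exist. It is automatic for a sampled-data controller whose sampling times, chosen in any way, do not accumulate.

\begin{corollary}\label{cor}
In the environment of Theorem \ref{thm:cage}, every well-posed deterministic controller has a $\delta$-admissible closed-loop motion from $\vv x_0$ that collides or remains forever in $\mathcal B_L(\vv x_0)$. The controller may depend on the obstacles and on $\vv x_0$.
\end{corollary}
\begin{proof}
See Appendix \ref{ap:cage} for the theorem and the corollary.
\end{proof}

\begin{remark}
The obstacles can be made solid. The scan of $\mathcal D_1(\OW)$ with radius $R$ is determined by the scan of $\OW$ with radius $R+1$. An odometer with relative error $\delta$ does not help either, since it may simply report $\vv u$.
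\end{remark}

\begin{remark}\label{rem:scope}
The position reading must be uncertain by $L$ inside the trap. Any error bound that tends to infinity with $\norm{\vv x}$ can replace \eqref{eq:pos}, but a small absolute bound cannot. Also, the errors are chosen with knowledge of the whole command. For a deterministic controller this command is fixed in advance by $\Sigma$, so the errors are ordinary functions of time. Controllers with private randomness are not covered.
\end{remark}

The rest of this section describes the construction. Fix $n\ge3$ and $\delta\in(0,1]$, and put
\begin{equation}
K=4/\delta,\qquad\varepsilon=1/\cos\delta-1\in(0,1).\label{eq:K}
\end{equation}
Until the last step we ignore the position reading and allow infinitely many obstacles.

\subsection{Rounds and media}
A \textit{round} is a nonanticipative rule that reads a command and displays a scan at each instant. It may stop, but not before the commanded length $\int\norm{\vv u}$ reaches a fixed positive value. When it stops, it announces a \textit{displacement} $\vv c\in\mathbb R^n$ and an \textit{allowance} $a>0$. A round makes no reference to the true position. It is \textit{blank} if it displays only empty scans. A \textit{realization} of a round is a motion that satisfies \eqref{eq:vel} and \eqref{eq:scan} with the displayed scans.

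\begin{definition}
Let $\Lambda\subset\mathbb R^n$. A round has \textit{ratio} $\kappa$ in $(\OW,\Lambda)$ if there are constants $0<\zeta\le C$ such that:
\begin{enumerate}
\item Every announcement satisfies $\zeta\le a\le C$ and $\norm{\vv c}\le\kappa a$.
\item For every safe command, every $\vv x\in\Lambda$ and every unit vector $\vv e$, some realization starts at $\vv x$ and stays in $\mathcal B_C(\vv x)$. If the round stops, this realization ends at a point $\vv x^+\in\Lambda$ with
\begin{equation}
\vv e\tp(\vv x^+-\vv x-\vv c)\ge a+\zeta.\label{eq:ratio}
\end{equation}
\end{enumerate}
\end{definition}

Thus the errors can displace the robot by more than $a$ in any direction without changing what it sees. If $\kappa\le1$, they can undo the displacement $\vv c$.

\begin{definition}
A \textit{medium of type $(\kappa,\kappa')$} consists of:
\begin{itemize}
\item a sensing radius $R$ and a locally finite family of discs with bounded diameters, pairwise more than $2R$ apart, with union $\OW$;
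\item a set $\Lambda$ with $\sup_{\vv x}d(\vv x,\Lambda)<\infty$;
\item a round called \textit{active}, and a blank round. They have ratios $\kappa$ and $\kappa'$, respectively, in $(U\OW,U\Lambda)$ for every rotation $U$, with common constants $\zeta$ and $C$.
\end{itemize}
\end{definition}

Scaling all lengths, including $R$ and the commands, preserves the type. The next lemma lets us work with reference paths instead of true motions. Its proof is the steering argument of Blackwell \cite{blackwell}.

\begin{lemma}[Tracking]\label{lem:track}
A medium with ratios at most $K$ has a \textit{mesh} $w$, which scales with the medium and has the following properties. It is at least $R$, $KC$, $\sup_{\vv x}d(\vv x,\Lambda)$ and the diameter of every disc. Suppose that rounds of either kind are played in succession under a safe command, and announce $(\vv c_j,a_j)$. Let $\norm{\vv z_j-\vv z_{j-1}-\vv c_j}\le a_j$ for all $j$. Then from every point of $\Lambda\cap\mathcal B_w(\vv z_0)$ there are consecutive realizations such that the $j$th stays in $\mathcal B_{2w}(\vv z_{j-1})$ and, if it stops, ends in $\Lambda\cap\mathcal B_w(\vv z_j)$.
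\end{lemma}
\begin{proof}
See Appendix \ref{ap:track}.
\end{proof}

We improve a medium by shrinking it and adding sparse discs of radius one. After a long flight, the robot is shown a new disc that faces it. While the robot gets past this disc, a small slip and a small tilt give the errors an extra allowance $g$. The errors must pay for steering the robot onto a suitable disc and around all the others. We make this cost much smaller than $g$.

\subsection{Geometric construction of the obstacles}
Given $\sigma,\ell>0$, a \textit{coin} is a solid right circular cylinder of height $\sigma$ and radius $\sqrt{\sigma\ell}$, in any position. We need a point set that meets all coins but is sparse along all thin tubes. The construction is a probabilistic one, of the kind used for Danzer sets \cite{danzer}.

\begin{lemma}\label{lem:points}
There is $k_0=k_0(n)$ with the following property. For all $\sigma\in(0,1)$ and $S>0$, and all sufficiently large $\ell$, there is a set $\mathcal P\subset\mathbb R^n$, with a unit vector $\vv n_{\vv o}$ attached to each $\vv o\in\mathcal P$, such that:
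\begin{itemize}
\item[(P1)] distinct points of $\mathcal P$ are at least $S$ apart;
\item[(P2)] for every unit vector $\vv n$, every coin contains a point $\vv o\in\mathcal P$ with $\vv n_{\vv o}$ within angle $\sigma$ of $\vv n$;
\item[(P3)] at most $k_0$ points of $\mathcal P$ lie within $\ell^{0.11}$ of any segment of length $\ell^{0.61}$, and at most $k_0$ lie within $\ell^{0.22}$ of any segment of length $\ell^{0.43}$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{ap:points}.
\end{proof}

The next lemma shows that such a set is cheap to avoid along a nearly straight path. As in offline pursuit problems \cite{lion}, the whole path is known when the detours are chosen. As in Nash's corrugations \cite{nash}, a transverse perturbation costs length only to second order.

\begin{lemma}[Evasion]\label{lem:evade}
Fix $\sigma\in(0,1)$. Let $\rho$ be sufficiently large, put $\Omega=\rho^{3/2}$, and then let $\ell$ be sufficiently large. Let $\mathcal P$ satisfy (P3), and let $\kappa\in[1+\varepsilon,K]$. Let $\vv y:[0,T]\to\mathbb R^n$ be $\kappa$-Lipschitz, with $\vv y(0)=\vv0$, $T\le2\ell$ and
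\[
\omega:=\kappa T-\norm{\vv y(T)}\le\Omega+1.
\]
Suppose that $\norm{\vv f}\le T-\sigma(1+\omega)$, and that $\vv x$ and $\vv x+\vv y(T)+\vv f$ are at distance at least $\rho$ from $\mathcal P$. Then these two points are joined by a path $\vv z:[0,T]\to\mathbb R^n$ such that $\vv z-\vv y$ is $1$-Lipschitz and $d(\vv z(s),\mathcal P)\ge2$ for all $s$.
\end{lemma}
\begin{proof}
See Appendix \ref{ap:evade}.
\end{proof}

We now fix the constants, which depend only on $n$ and $\delta$. Put $M=8/\varepsilon$. Choose $\tau>0$ so small that
\begin{gather}
2\tau\le\min\Big\{\frac{\delta}{20},\frac{\varepsilon}{2K}\Big\},\qquad2M\tau+4KM\tau^2\le1,\label{eq:tau}\\
2g:=\frac{\delta}{10}\sin\tau-\frac{M+1}{2}\tau^2-4KM\tau^2>0.\label{eq:g}
\end{gather}
Put $\sigma=g/(60(K+M))$. Choose $\rho\ge3$ as in Lemma \ref{lem:evade}, with $\Omega\ge4K(3\rho+1)$. Put $H=2(\rho+2)/\varepsilon$ and $S=5H$. Finally, take $\ell$ sufficiently large in terms of all these constants, and take $\mathcal P$ from Lemma \ref{lem:points}.

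Consider a medium of type $(\kappa,\kappa')$ with $\kappa,\kappa'\in[1+\varepsilon,K]$, which we call \textit{old}. Shrink it until its mesh satisfies
\begin{equation}
W:=10w/\delta\le\sigma/8,\qquad\text{and put }h_0=7W.\label{eq:W}
\end{equation}
For each $\vv o\in\mathcal P$, add the disc $\mathcal V_{\vv o}$ with center $\vv o$, radius one and normal $\vv n_{\vv o}$. Delete the old discs that come within $4W$ of a new disc. Replace $\Lambda$ by
\[
\Lambda^+=\{\vv x\in\Lambda\mid d(\vv x,\mathcal P)\ge\rho\}.
\]

\subsection{The new rounds}
\subsubsection{Flight}
The new active round begins by playing old active rounds in succession, and the new blank round by playing old blank rounds. Let $\bar\kappa$ be $\kappa$ or $\kappa'$, accordingly, and put $\kappa_1=(1+\bar\kappa)/2$. Let $s$ be the sum of the announced allowances, and let $\vv y(s)$ be the sum of the announced displacements, interpolated linearly. Then $\vv y$ is $\bar\kappa$-Lipschitz. The flight ends with the first old round after which
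\begin{align}
\bar\kappa s-\norm{\vv y(s)}&\ge\Omega,\quad\text{or}\tag{A}\\
\norm{\vv y(s)}-\kappa_1s&\ge(\bar\kappa-\kappa_1)\ell.\tag{B}
\end{align}
Case (A) has priority if both hold. Let $T$ be the final value of $s$, and put $\omega=\bar\kappa T-\norm{\vv y(T)}$. While neither condition holds, $s<\ell+2\Omega/\varepsilon$. Hence $T\le2\ell$. Also $\omega\le\Omega+2w\le\Omega+1$, and (B) implies $T\ge\ell$.

In case (A), either new round stops and announces
\begin{equation}
\vv c=\vv y(T),\qquad a=T-\omega/(2\bar\kappa).\label{eq:annA}
\end{equation}
In case (B), the blank round stops and announces
\begin{equation}
\vv c=\vv y(T),\qquad a=T-\sigma\omega-7\sigma,\label{eq:annB}
\end{equation}
whereas the active round continues with an encounter.

\subsubsection{Encounter}
Put $\vv n=\vv y(T)/\norm{\vv y(T)}$. Let $\mathcal V$ be the disc with center $\vv0$, radius one and normal $\vv n$. A virtual position $\bet$ starts at $\bet_0=-h_0\vv n$ and is advanced in steps. The kind of each step is decided at its start.
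\begin{itemize}
\item If $d(\bet,\mathcal V)\ge6W$, play an old active round.
\item If $2W\le d(\bet,\mathcal V)<6W$, play an old blank round.
\item If $d(\bet,\mathcal V)<2W$, make a \textit{direct step}: let $\dot\bet=\vv u$ and display $(\mathcal V-\bet)\cap\mathcal B_R(\vv0)$ until $d(\bet,\mathcal V)=3W$.
\end{itemize}
After an old round, $\bet$ moves along a segment by the announced displacement, whose length is at most $w$. The encounter ends with the first step that finishes at a point $\bet_2$ with $\norm{\bet_2}\ge H$. With $h(\bet)=\max\{\vv n\tp\bet-h_0,0\}$, the round announces
\begin{equation}
\vv c=\vv y(T)+\bet_2-\bet_0,\quad a=T-\sigma\omega+\frac{h(\bet_2)}{\kappa}+g.\label{eq:annC}
\end{equation}

\begin{proposition}[Amplification]\label{prop}
Put $\mu=g/(6\ell)$, which depends only on $n$ and $\delta$. If the old medium has type $(\kappa,\kappa')\in[1+\varepsilon,K]^2$, then the construction gives a medium of type $(\kappa-\mu,\kappa'+\mu)$.
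\end{proposition}
\begin{proof}
See Appendix \ref{ap:prop}.
\end{proof}

Starting from empty space, finitely many applications bring the active ratio below $1+\varepsilon$. One more small rotation of the frame then cancels the remaining progress of the robot.

\section{Conclusions}\label{sec:con}
With exact measurements, convex obstacles can be avoided by hybrid feedback in every dimension. With the worst-case relative errors \eqref{eq:vel}--\eqref{eq:pos}, a deterministic controller with a tolerance independent of the environment exists in the plane and in no higher dimension. Unlike the feedback of \cite{source}, our planar feedback stores an angle and has a discontinuous input. The traps use many widely separated scales, and we have not estimated their size. They show that a uniform guarantee in space needs a further ingredient. Accurate absolute positioning, restrictions on the size or flatness of the obstacles, and randomization are natural candidates.

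\appendix
\subsection{Proof of Lemma \ref{lem:visit}}\label{ap:visit}
We have $0.1+\arcsin0.1<0.201$. Hence $\hat\psi$ is within $0.201$ of $\psi$ modulo $2\pi$. In modes $\pm1$ and $2$, the velocity has norm at least $0.9\gamma$, and it makes an angle below $0.201$ with the input \eqref{eq:law} computed from the true $\vv n$.

In mode $m=\pm1$, it follows that $\nu_m(\vv n)\tp\dot{\vv x}\ge\gamma/3$. Also $\dot\varrho\ge\gamma/3$ when $\varrho\le R-\epsilon_s$, and $\dot\varrho<0$ when $\varrho$ is near $R$. So $\varrho$ reaches $[R-\epsilon_s,R]$ in finite time and stays there.

Write $\vv x=\Pi+\varrho\vv n$. Almost everywhere, $\dot\Pi$ and $\dot{\vv n}$ are orthogonal to $\vv n$, and convexity gives $\dot\Pi\tp\dot{\vv n}\ge0$. Both are therefore non-negative multiples of the tangential part of $\dot{\vv x}$. Thus $\Pi+R\vv n$ runs around $\partial\mathcal K_i$ in a fixed sense with speed at least $\gamma/3$. Each lap turns $\vv n$ by $2\pi$, while the polar angle varies by less than $\pi$ on $\mathcal K_i$. So $\psi$ would pass through $m\pi/4$ repeatedly, and mode $2$ begins in finite time. At that moment, $|\psi-m\pi/4|\le0.402$.

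In mode $2$, $\varrho$ increases to $R$ along a path of length at most $\epsilon_s/\cos0.201<1.03\epsilon_s$. On this path, \eqref{eq:eps} gives $\varrho\ge49\epsilon_s$ and $\norm{\vv x}\ge50\epsilon_s$. Since $\norm{\dot{\vv n}}\le\norm{\dot{\vv x}}/\varrho$, the angle $\psi$ changes by at most $1.03(1/49+1/50)<0.042$. Finally, $\pi/4\pm0.444\in[0.3,1.25]$.

\subsection{Proof of Lemma \ref{lem:circuit}}
The \textit{heading} of a curve at $\vv x\neq\vv0$ is $\varphi=\alpha_s(-\vv x,\dot{\vv x})$. Call a curve a \textit{descent} if $|\varphi|\le0.25$ along it. In mode $0$,
\begin{equation}
\norm{\dot{\vv x}+\gamma\vv x}\le0.21\gamma\norm{\vv x},\label{eq:leg}
\end{equation}
so legs have $|\varphi|<0.22$.

A descent from an exit point $\vv q\in\partial\mathcal K_i$ leaves $\mathcal K_i$ at once and never returns. Indeed, let $\vv n$ be the normal at $\vv q$ and let $F(\vv x)=\vv n\tp(\vv x-\vv q)$, so that $F\le0$ on $\mathcal K_i$. Along the descent, $\norm{\vv x}\le\norm{\vv q}$ and $-\vv n\tp\vv x\ge\norm{\vv q}\cos1.25-F(\vv x)$. Whenever $F$ is below a small positive constant, the angle between $\vv n$ and $-\vv x$ is at most $1.3$. Then $\dot F>0$, because $1.3+0.25<\pi/2$.

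Suppose that a circuit violates i) or ii). For i), lift it to a closed curve in the universal cover of $\mathbb R^2\setminus\{\vv0\}$, and treat different lifts of $\mathcal K_i$ as different sets. For ii), stay in the punctured plane. We first reduce to a simple polygon.

If two chords lie in the same set, exchange their end points. This splits the circuit into two with fewer chords. Their winding numbers add up to the original one, so one of them is again a counterexample; in case i) both are closed in the cover. We may thus assume that the chords lie in distinct sets.

Replace each leg by a fine inscribed polygon. This is a descent, and it avoids every set other than its source and its destination. Move its last vertex slightly into the interior of the destination, and put all vertices except the first in general position. Cut it at its first contact with the destination, and start the next chord there. The winding number is unchanged. The only self-intersections are now finitely many transversal crossings of descents. Splitting the curve at a crossing and keeping a counterexample, repeatedly, gives a simple closed polygon made of chords and descents.

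Consider one of its chords, ending at an exit point $\vv q$ of sign $m$. It has positive length, since a descent cannot arrive at $\vv q$ from outside $\mathcal K_i$. By convexity, its direction is within $\pi/2$ of the normal at $\vv q$. Lemma \ref{lem:visit} gives
\begin{equation}
0.3-\pi/2\le m\varphi\le1.25+\pi/2\quad\text{at }\vv q.\label{eq:head}
\end{equation}
Along a segment, $\varphi$ keeps its sign and $|\varphi|$ does not decrease. So $|\varphi|\le1.25+\pi/2$ on the whole chord. Every corner involves a descent, and therefore $\varphi$ jumps there by at most $1.5+\pi/2<\pi$. This jump is thus the exterior angle.

For i), map the cover conformally onto $\mathbb R^2$ by log-polar coordinates. Then $\varphi$ is the angle from a fixed direction to the tangent. It returns to its initial value, so the total turning is zero. This contradicts Hopf's theorem.

For ii), take $m=1$ by symmetry. The polygon has positive winding number, so it is oriented counter-clockwise. Its point farthest from the origin must be the end of a chord, with $|\varphi|\ge\pi/2$. By \eqref{eq:head}, $\varphi\ge\pi/2$ there. A descent follows, so the polygon turns right. But a counter-clockwise simple polygon turns left at every extreme point of its convex hull.

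\subsection{Proof of Theorem \ref{thm:plane}}\label{ap:plane}
Safety follows from Lemma \ref{lem:visit} and $R-\epsilon_s>r$.

Suppose that there are infinitely many visits. Let $\theta_k$ be the unwrapped polar angle of $\vv x$ at the $k$th entry. Two visits to the same lift of a set $\mathcal K_i$ would give a circuit of winding number zero. By Lemma \ref{lem:circuit}, each lift is therefore visited at most once, and so $|\theta_k|\to\infty$.

The increments of $\theta_k$ are bounded. A visit contributes less than $\pi$. Along a leg, $|d\theta|\le\tan(0.22)\,|d\log\norm{\vv x}|$, and $\norm{\vv x}$ decreases within a fixed compact interval of positive numbers. Hence $\theta_k\to+\infty$ or $\theta_k\to-\infty$.

Assume the former, the other case being symmetric. Since $\hat\theta-\theta$ is bounded, all late visits have sign $1$. Some obstacle is visited infinitely often, which gives a circuit of positive winding number with exit points of sign $1$ only. This contradicts Lemma \ref{lem:circuit}.

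The robot thus remains in mode $0$ after finitely many switches. There \eqref{eq:leg} gives $\frac{d}{dt}\norm{\vv x}\le-0.79\gamma\norm{\vv x}$. The same estimate holds from time zero in any ball about the origin that misses the sets $\mathcal K_i$.

\subsection{Proof of Lemma \ref{lem:track}}\label{ap:track}
Let $\vv x_j$ be the position after round $j$, and put $\vv v_j=\vv z_j-\vv x_j$. In round $j$, apply \eqref{eq:ratio} with $\vv e$ in the direction of $\vv v_{j-1}$, or with any $\vv e$ if this vector vanishes. Then $\vv e\tp(\vv v_j-\vv v_{j-1})\le-\zeta$ and $\norm{\vv v_j-\vv v_{j-1}}\le C_1:=(K+2)C$. Hence
\begin{equation}
\norm{\vv v_j}^2\le\norm{\vv v_{j-1}}^2-2\zeta\norm{\vv v_{j-1}}+C_1^2.\label{eq:black}
\end{equation}
The norm can increase only from a value below $C_1^2/(2\zeta)$, and then by at most $C_1$. Any $w\ge C_1+C_1^2/(2\zeta)$ that is at least the quantities listed in the lemma will do.

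\subsection{Proof of Lemma \ref{lem:points}}\label{ap:points}
Take a Poisson process of intensity $\ell^{0.1-(n-1)/2}$ on $\mathbb R^n/\ell\mathbb Z^n$, with independent uniformly distributed unit vectors as marks. Extend it periodically, and delete every point that has another point within distance $S$. This gives (P1).

Round centers, axes and end points to precision $1/\ell$. For large $\ell$, this gives test families of size at most $\ell^N$, where $N=N(n)$, with the following properties modulo $\ell\mathbb Z^n$. Every coin contains a test cylinder of half its height and half its radius. Every neighbourhood of a segment in (P3) lies in a test neighbourhood of at most twice the length and twice the radius. All these sets have diameter $o(\ell)$.

Cover the unit sphere by finitely many caps of angular radius $\sigma/2$, and fix a cap and a test cylinder. Below, $c>0$ denotes constants independent of $\ell$. The cylinder contains $c\ell^{(n-1)/2}$ balls of radius $\sigma/4$ whose centers are more than $2(S+\sigma)$ apart. For each ball, consider the event that it contains a point with mark in the cap, and that no other point is within $S+\sigma$ of its center. These events are independent, and each has probability at least $c\ell^{0.1-(n-1)/2}$. They all fail with probability at most $\exp(-c\ell^{0.1})$. A union bound gives (P2) with probability tending to one.

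The expected numbers of points in the two kinds of test neighbourhood are
\[
O\big(\ell^{0.71-0.39(n-1)}\big)\quad\text{and}\quad O\big(\ell^{0.53-0.28(n-1)}\big).
\]
Since $n\ge3$, both are $O(\ell^{-0.03})$. A given test neighbourhood contains more than $k_0$ points with probability $O(\ell^{-0.03k_0})$. For $k_0=100N$, a union bound gives (P3) with probability tending to one.

\subsection{Proof of Lemma \ref{lem:evade}}\label{ap:evade}
The base path $\vv p(s)=\vv x+\vv y(s)+s\vv f/T$ is $(K+1)$-Lipschitz. Put $A=C_0\sqrt{1+\omega}$, where $C_0\ge2$ is fixed so that
\begin{equation}
\pi C_0^2>k_0\big(4(K+1)(6C_0+1)/\varepsilon+4\pi\big).\label{eq:C0}
\end{equation}
Note that $A\le2C_0\rho^{3/4}$. We say that $\vv o\in\mathcal P$ is \textit{met} at $s$ if $\norm{\vv p(s)-\vv o}\le3A$.

\textit{Step 1: few points are met.}
Choose a unit vector $\vv v$ with $\vv y(T)=\norm{\vv y(T)}\vv v$. The function $\phi(s)=\kappa s-\vv v\tp\vv y(s)$ is non-decreasing and goes from $0$ to $\omega$. Thus, for $s<s'$,
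\[
\vv v\tp\big(\vv p(s')-\vv p(s)\big)\ge\varepsilon(s'-s)-\omega.
\]
The interval $I_{\vv o}$ between the first and last meetings with $\vv o$ therefore has length at most $(6A+\omega)/\varepsilon$.

We also have $\norm{\vv y'-\kappa\vv v}^2\le2\kappa\phi'$. Consider an interval of length $l$ on which $\phi$ grows by $\Delta$. By the Cauchy--Schwarz inequality, $\vv p$ stays within $\sqrt{2Kl\Delta}$ of a segment of length at most $(K+1)l$ on this interval.

Cut $[0,T]$ into at most $3\ell^{0.4}$ intervals with $l\le2\ell^{0.6}$ and $\Delta\le(\Omega+1)\ell^{-0.4}$. For large $\ell$, the first part of (P3) shows that at most $3k_0\ell^{0.4}$ points are met altogether. The second part shows that at most $k_0$ points are met in any interval of length $2(k_0+1)\ell^{0.42}$.

Link two met points if their intervals $I_{\vv o}$ are within $\ell^{0.42}$ of each other, and call the connected components \textit{clusters}. A connected family of $k_0+1$ points would be met within an interval of length $2(k_0+1)\ell^{0.42}$. So every cluster has at most $k_0$ points. The parameter intervals spanned by distinct clusters are more than $\ell^{0.42}$ apart.

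\textit{Step 2: a transverse shift.}
Since $n\ge3$, there is a two-dimensional subspace $\mathcal F$ orthogonal to $\vv f$. Let $P$ be the orthogonal projection onto it. The curve $P(\vv o-\vv p(I_{\vv o}))$ has length at most $(K+1)(6A+\omega)/\varepsilon$. Its $2$-neighbourhood in $\mathcal F$ has area at most four times this length plus $4\pi$. By \eqref{eq:C0}, $k_0$ such neighbourhoods cannot cover $\mathcal F\cap\mathcal B_A(\vv0)$. Hence each cluster admits a vector $\bxi\in\mathcal F$ with $\norm\bxi\le A$ and
\begin{equation}
\norm{P(\vv p(s)-\vv o)+\bxi}\ge2\label{eq:shift}
\end{equation}
for all its points $\vv o$ and all $s\in I_{\vv o}$.

Let $\bxi(s)$ equal this vector on the interval spanned by the cluster. Put $\bxi(0)=\bxi(T)=\vv0$, and interpolate linearly. For large $\rho$ we have $3A\le\rho/2$, so no point is met within $\rho/(2K+2)$ of either end of $[0,T]$. For large $\rho$, and then large $\ell$, we get $\norm{\bxi'}\le1$ and
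\begin{align*}
\mathcal E:=\int_0^T\norm{\bxi'}^2&\le\frac{4(K+1)A^2}{\rho}+3k_0\ell^{0.4}\frac{4A^2}{\ell^{0.42}}\\
&\le\frac{5(K+1)A^2}{\rho}<\min\{\sigma(1+\omega),A\}.
\end{align*}

\textit{Step 3: the speed bound.}
Put $\Psi(s)=\int_0^s(1-\norm{\bxi'}^2)$, so that $\Psi(T)=T-\mathcal E>\norm{\vv f}$. Define
\[
\vv z(s)=\vv x+\vv y(s)+\bxi(s)+\frac{\Psi(s)}{\Psi(T)}\vv f.
\]
This path has the required end points. By orthogonality,
\[
\norm{\vv z'-\vv y'}^2\le\norm{\bxi'}^2+(1-\norm{\bxi'}^2)^2\le1.
\]
The vector $\vv z-\vv p-\bxi$ is a multiple of $\vv f$, of norm at most $|\Psi(s)-s\Psi(T)/T|\le\mathcal E\le A$. If $\vv o$ is met at $s$, then \eqref{eq:shift} gives $\norm{\vv z(s)-\vv o}\ge2$. Otherwise, $\norm{\vv z(s)-\vv o}\ge3A-2A\ge2$.

\subsection{Proof of Proposition \ref{prop}}\label{ap:prop}
The new family is locally finite, with bounded diameters and gaps larger than $2R$. The open balls of radius $\rho+1$ about the points of $\mathcal P$ are disjoint. Hence every segment of length $3\rho$ contains a point at distance at least $\rho+1$ from $\mathcal P$; call such a point \textit{clear}. Every point of $\Lambda$ within $w$ of a clear point belongs to $\Lambda^+$. In particular, $\sup_{\vv x}d(\vv x,\Lambda^+)<\infty$.

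The new rounds do not refer to the positions of the obstacles, and (P1)--(P3) are invariant under rotations. The argument below therefore applies, with the same constants, to every rotated copy.

Fix a safe command, a point $\vv x\in\Lambda^+$ and a unit vector $\vv e$. The command alone determines all displays and announcements, and hence $\vv y$ and $\bet$. We construct a reference path $\vv z$ from these data and follow it using Lemma \ref{lem:track}. That lemma gives realizations among the old obstacles. They remain realizations among the new obstacles under the following condition.
\begin{itemize}
\item[($*$)] At the start of each old active round, $\vv z$ is at least $6W$ from all new discs. At the start of each old blank round, it is at least $2W$ from them.
\end{itemize}
Indeed, the robot stays within $2w$ of that point, and $R\le w\le W/10$. So it sees no new disc. An old disc seen in an active round is at least $6W-4w>4W$ from the new discs, and has been kept. Deleting discs does not affect an empty scan.

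Put $t_0=T-\sigma(1+\omega)$.

\textit{Step 1: case (A).}
We have $T\ge\omega/\bar\kappa$, so \eqref{eq:annA} gives $\Omega/(2K)\le a\le2\ell$. Also
\[
\norm{\vv c}=\bar\kappa a-\omega/2\le(\bar\kappa-\mu)a.
\]
Choose $t\in[t_0-3\rho,t_0]$ such that $\vv x+\vv y(T)+t\vv e$ is clear. Since $\sigma\le1/(4K)$,
\[
t-a\ge\frac{\omega}{4K}-\sigma-3\rho\ge1-\sigma.
\]
Apply Lemma \ref{lem:evade} with $\vv f=t\vv e$. The resulting path stays at least $1$ from the new discs, so ($*$) holds. Tracking it gives $\vv x^+\in\Lambda^+$ and \eqref{eq:ratio} with margin $1/2$.

If the flight is never completed, extend the completed part of $\vv y$ by a constant until equality holds in (A). The same reference path then gives a bounded realization.

\textit{Step 2: case (B), blank round.}
Consider the coin
\begin{align*}
\mathcal C=\{t\vv e+\bxi\mid{}&t_0-3\sigma\le t\le t_0-2\sigma,\\
&\bxi\perp\vv e,\ \norm\bxi\le\sqrt{\sigma\ell}\}.
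\end{align*}
For large $\ell$ we have $\ell\le2t_0-3\sigma$, which gives $\mathcal C\subset\mathcal B_{t_0-\sigma}(\vv0)$. Hence every $\vv f\in\mathcal D_\sigma(\mathcal C)$ satisfies
\begin{equation}
\norm{\vv f}\le t_0,\qquad\vv e\tp\vv f\ge T-\sigma\omega-5\sigma.\label{eq:coin}
\end{equation}
Choose $\vv f\in\mathcal C$ such that $\vv x+\vv y(T)+\vv f$ is clear. Lemmas \ref{lem:evade} and \ref{lem:track} give \eqref{eq:ratio} for the announcement \eqref{eq:annB}, with margin $\sigma$. Moreover, $3\ell/4\le a\le2\ell$, and since $K\sigma\le g/60$,
\[
\norm{\vv c}=\kappa'T-\omega\le\kappa'a+7K\sigma\le(\kappa'+\mu)a.
\]

The remaining steps concern the active round in case (B).

\textit{Step 3: choice of the true disc.}
Suppose that the encounter ends. Let $\bet_1$ be the last point of the path $\bet$ with norm $M$. Write $h_i=h(\bet_i)$ for $i=1,2$, and put $\vv q=\bet_1-h_1\vv n$. Then $\norm{\vv q}\le M$.

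Since $n\ge3$, there is a vector $\vv b$ of norm $\delta/10$ orthogonal to both $\vv n$ and $\vv e$. Choose its sign so that $\vv b\tp\vv q\le0$. The component of $\vv q-\vv b$ orthogonal to $\vv e$ then has norm at least $\delta/10$. Let $Q_*$ be the planar rotation by $\tau$ that turns this component towards $\vv e$. Then
\begin{equation}
\vv e\tp\big[Q_*(\vv q-\vv b)-\vv q\big]\ge\frac{\delta}{10}\sin\tau-\frac{M+1}{2}\tau^2.\label{eq:gain}
\end{equation}
If the encounter does not end, take $\vv b=\vv0$ and $Q_*=I$.

By (P2), the coin $\vv x+\vv y(T)-Q_*\vv b+\mathcal C$ contains a point $\vv o\in\mathcal P$ with $\vv n_{\vv o}$ within angle $\sigma$ of $Q_*\vv n$. Composing $Q_*$ with a rotation of angle at most $\sigma$ gives a rotation $Q$ with
\[
Q\vv n=\vv n_{\vv o},\qquad\norm{Q-Q_*}\le\sigma,\qquad\angle Q\le2\tau.
\]

\textit{Step 4: the approach.}
Define $\vv f$ by
\[
\vv x+\vv y(T)+\vv f=\vv o+Q(\bet_0+\vv b).
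\]
Then $d(\vv f,\mathcal C)\le\sigma/10+h_0\le\sigma$, so \eqref{eq:coin} holds. Lemma \ref{lem:evade}, applied to $\mathcal P\setminus\{\vv o\}$, gives a reference path $\vv z$ for the flight. It stays at least $1$ from all new discs other than $\mathcal V_{\vv o}$.

The function $\norm{\vv y(s)}-\kappa_1s$ is convex on each linear piece of $\vv y$. By the stopping rule (B), it attains its maximum on $[0,T]$ at $T$. Therefore
\[
\vv n\tp\big(\vv y(T)-\vv y(s)\big)\ge\norm{\vv y(T)}-\norm{\vv y(s)}\ge\kappa_1(T-s).
\]
Using \eqref{eq:tau}, we obtain
\[
\vv n_{\vv o}\tp\big(\vv z(T)-\vv z(s)\big)\ge(\kappa_1-2\tau K-1)(T-s)\ge0.
\]
Since $\vv n_{\vv o}\tp(\vv z(T)-\vv o)=-h_0$, the path stays at least $h_0$ from the hyperplane of $\mathcal V_{\vv o}$. Thus ($*$) holds during the flight.

\textit{Step 5: the reference path of the encounter.}
Put
\[
\beta=\sqrt{\kappa^{-2}-4\tau^2},\qquad\vv k=Q\tp(\beta\vv e+\vv n)-\vv n.
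\]
Then $0\le1/\kappa-\beta\le4K\tau^2$. Since $1-1/\kappa\ge\varepsilon/2$, we also have $\norm{\vv k}\le\beta+2\tau\le1$. Along the path $\bet$, let $\lambda=\max\{1-2D,0\}$, where $D$ is the largest value of $\norm{\bet-\bet_0}$ so far. Up to $\bet_1$, or throughout if the encounter does not end, define
\begin{equation}
\vv z=\vv o+Q\big(\bet+\lambda\vv b+h(\bet)\vv k\big).\label{eq:z}
\end{equation}
This continues the path of Step 4. The offset $\vv v=\vv z-\vv o-\bet$ equals
\begin{equation}
\vv v=(Q-I)(\bet-h\vv n)+\lambda Q\vv b+\beta h\vv e.\label{eq:v1}
\end{equation}
We have $\lambda=0$ at $\bet_1$. After $\bet_1$, continue $\vv z$ by setting
\begin{equation}
\vv v=(Q-I)\vv q+\beta h_1\vv e+(h-h_1)\vv e/\kappa.\label{eq:v2}
\end{equation}

We claim that, at each point, one of two alternatives holds. Either $d(\vv z,\mathcal V_{\vv o})$ and $d(\bet,\mathcal V)$ are both at least $h_0$, or they are equal and
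\begin{equation}
Q\tp(\mathcal V_{\vv o}-\vv z)\cap\mathcal B_R(\vv0)=(\mathcal V-\bet)\cap\mathcal B_R(\vv0).\label{eq:same}
\end{equation}

While $\lambda>0$, we have $\norm{\bet-\bet_0}<1/2$. The path $\bet$ never touches $\mathcal V$: direct steps are safe, and the other steps are too short. So $\vv n\tp\bet<0$ and $h=0$ during this period. The shift $\lambda\vv b$ is parallel to $\mathcal V$, and both $\bet$ and $\bet+\lambda\vv b$ project to within $0.6$ of its center. The second alternative follows. It also holds in \eqref{eq:z} when $\lambda=h=0$.

If $h>0$ in \eqref{eq:z}, then $\vv n\tp(\bet+h\vv k)\ge h_0$, because $\norm{\vv k}\le1$. This gives the first alternative.

After $\bet_1$, \eqref{eq:v2} and \eqref{eq:tau} give $\norm{\vv v}\le1+\norm\bet/\kappa$. Hence
\begin{equation}
\norm{\vv z-\vv o}\ge\frac{\varepsilon}{2}\norm\bet-1\ge3,\label{eq:far}
\end{equation}
and the first alternative holds. This proves the claim.

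Throughout the encounter, $\norm\bet\le H+1$ and $\norm{\vv z-\vv o}\le2H+3$. By (P1), $\vv z$ stays at least $\rho+1$ from the other points of $\mathcal P$. Together with the claim, this proves ($*$). By \eqref{eq:far} and the choice of $H$, the final point of $\vv z$ is clear.

\textit{Step 6: realization of the encounter.}
Where \eqref{eq:v1} applies and $h=0$,
\[
\norm{\vv v'}\le(2\tau+2\norm{\vv b})\norm{\bet'}\le\frac\delta4\norm{\bet'}=\frac{\norm{\bet'}}{K}.
\]
Where \eqref{eq:v1} applies and $h>0$, the Cauchy--Schwarz inequality gives
\[
\norm{\vv v'}\le2\tau\norm{\bet'-h'\vv n}+\beta|h'|\le\norm{\bet'}/\kappa.
\]
The bound $\norm{\vv v'}\le\norm{\bet'}/\kappa$ also holds in \eqref{eq:v2}. These last two situations occur only in active rounds, since the other steps keep $\bet$ within $6W+w<h_0$ of $\mathcal V$. Over each old round, $\vv v$ therefore changes by at most the announced allowance, and Lemma \ref{lem:track} applies.

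A direct step begins with the robot within $w$ of $\vv z$ and with $d(\bet,\mathcal V)\in[2W-w,2W)$. Let the robot follow $\vv z$, and remove the initial discrepancy uniformly over the first $W/2$ of commanded length. If the step ends, its commanded length exceeds $W$. In that case, use the last $W/2$ to introduce a discrepancy of norm at most $w$, so that the step ends in $\Lambda$. The velocity error is at most
\[
(\delta/4+2w/W)\norm{\vv u}\le\delta\norm{\vv u}.
\]
The robot stays within $3W+w$ of $\mathcal V_{\vv o}$, so it sees no other disc. While there is a discrepancy, $d(\bet,\mathcal V)\ge W$, and the true and displayed scans are both empty. At all other times they agree by \eqref{eq:same}, with misalignment $Q$. The encounter is thus realized, whether or not it ends.

\textit{Step 7: the gain.}
Let $\vv v_0$ and $\vv v_2$ be the initial and final offsets. By \eqref{eq:v1} and \eqref{eq:v2},
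\begin{align*}
\vv v_2-\vv v_0={}&Q(\vv q-\vv b)-\vv q-(Q-I)\bet_0\\
&-(1/\kappa-\beta)h_1\vv e+h_2\vv e/\kappa.
\end{align*}
From \eqref{eq:gain} and \eqref{eq:g}, it follows that
\[
\vv e\tp(\vv v_2-\vv v_0)\ge2g+h_2/\kappa-\sigma(M+2).
\]
The final reference point is $\vv x+\vv c+\vv f+\vv v_2-\vv v_0$, with $\vv c$ as in \eqref{eq:annC}. The true end point $\vv x^+\in\Lambda^+$ is within $w\le\sigma$ of it. By \eqref{eq:coin},
\[
\vv e\tp(\vv x^+-\vv x-\vv c)\ge a+g-\sigma(M+8)\ge a+g/2.
\]

It remains to bound $\norm{\vv c}$. For large $\ell$,
\[
\ell/2\le\vv n\tp\vv c\le\kappa T-\omega+h_2+2h_0.
\]
The component of $\vv c$ orthogonal to $\vv n$ has norm at most $H+1$. Since $\kappa\sigma\le1$, we get, for large $\ell$,
\[
\norm{\vv c}\le\kappa T-\omega+h_2+2\sigma+\frac{(H+1)^2}{\ell}\le\kappa a-\frac g2.
\]
As $\ell/2\le a\le3\ell$, this gives $\norm{\vv c}\le(\kappa-\mu)a$.

In all cases, the margin in \eqref{eq:ratio} is at least $\sigma$, and the realization stays within $2(K+1)\ell+2H+5$ of $\vv x$. Each new round contains a complete old round before it stops, so it uses a fixed positive commanded length. This proves the proposition.

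\subsection{Proof of Theorem \ref{thm:cage} and Corollary \ref{cor}}\label{ap:cage}
It suffices to produce $2\delta$-admissible motions for every $\delta\in(0,1]$.

Start with no obstacles and $\Lambda=\mathbb R^n$. Let both rounds display empty scans, stop at commanded length one, and announce $\vv c=\int\vv u$ and $a=\delta/2$. The motion $\dot{\vv x}=\vv u+\delta\norm{\vv u}\vv e$ satisfies \eqref{eq:ratio} with $\zeta=\delta/2$. This is a medium of type $(2/\delta,2/\delta)$.

Apply Proposition \ref{prop} as long as $\kappa\ge1+\varepsilon$. The sum of the two ratios remains $K$ and the second ratio increases, so the hypothesis persists. After finitely many steps, we have a medium with $\kappa<1+\varepsilon=1/\cos\delta$. Scale it so that its sensing radius is $G/2$. Let $\Sigma$ play its active round repeatedly, with the displayed scans intersected with $\mathcal B_R(\vv0)$. Only finitely many rounds fit into a compact time interval, and the same is true of the steps at every level. So $\Sigma$ is well defined, and the misalignments constructed above are piecewise constant.

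Fix $\vv x_0\in\Lambda$. A blank round can be realized from it, so $d(\vv x_0,\OW)>R$. Fix a safe command, and suppose that a round begins at $\vv x_j\in\Lambda$. Let $\vv e$ be the direction of $\vv x_0-\vv x_j$, or any unit vector if these points coincide. If the round announces $(\vv c,a)$, choose a rotation $U$ with $\angle U\le\delta$ and
\[
\vv e\tp U\vv c\ge-\norm{\vv c}\cos\delta\ge-a.
\]
If it never stops, take $U=I$.

Take the realization in $(U\tp\OW,U\tp\Lambda)$ that starts at $U\tp\vv x_j$ and corresponds to the direction $U\tp\vv e$, and rotate it by $U$. The result is a motion among the true obstacles with the displayed scans. Its velocity error is at most $2\delta\norm{\vv u}$, and its misalignment has angle at most $2\delta$. It stays in $\mathcal B_C(\vv x_j)$. If the round stops, then $\vv x_{j+1}\in\Lambda$ and
\[
\vv e\tp(\vv x_{j+1}-\vv x_j)\ge a+\zeta+\vv e\tp U\vv c\ge\zeta.
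\]
As in \eqref{eq:black}, this implies $\norm{\vv x_j-\vv x_0}\le C+C^2/(2\zeta)$ for all $j$. The whole motion thus stays in $\mathcal B_L(\vv x_0)$, where $L=2C+C^2/(2\zeta)$ does not depend on the command.

Keep only the finitely many discs that meet $\mathcal B_{L+R}(\vv x_0)$. Translate the configuration so far from the origin that Assumption \ref{as} holds and $\norm{\vv x_0}\ge L+L/\delta$. Then $\hat{\vv x}\equiv\vv x_0$ satisfies \eqref{eq:pos} throughout $\mathcal B_L(\vv x_0)$. This proves Theorem \ref{thm:cage}.

For the corollary, let $\vv u$ be a solution of the loop formed by the controller and the readings $(\vv x_0,\Sigma[\vv u])$. The displayed distance to the obstacles, truncated at $R$, is continuous in time. If it never falls below $r$, then $\vv u$ is safe and defined for all time. Theorem \ref{thm:cage} then gives a closed-loop motion that remains in $\mathcal B_L(\vv x_0)$. Otherwise, stop $\vv u$ at a time when the displayed distance lies in $(0,r)$ and has not yet vanished. The theorem applies to this shorter command. Since the distances in a scan are exact, the resulting closed-loop motion collides.

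\end{document}
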